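# An Asymptotically Tight Congestion Tradeoff for Max Sum Incremental Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** In max sum incremental flow, integer capacities grow over $k$ levels, a unit path must be kept once it is routed, and the flow values are summed over the levels. Hartline and Sharp proved that the best polytime approximation factor is $1/\mathcal H_k$ unless P = NP, where $\mathcal H_k$ is the $k$th harmonic number. We ask how far this factor improves if the algorithm, but not the optimum, may exceed every capacity by an integer factor $c$. For every fixed $k$ and $c$, we show that it is NP-hard to beat $\lfloor (c+1)^2/4\rfloor/\mathcal H_k$, even in undirected unit-capacity networks. A rounding algorithm attains this bound up to a factor $1-k^{-1/\lceil c/2\rceil}$, which tends to 1 when $c=o(\log k)$. Unless P = NP, the least congestion with which a polytime algorithm can match the optimum is therefore $2\sqrt{\ln k}+O(1)$. We determine it to within one for every $k$.

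**Keywords:** incremental problems, network flow, congestion, hardness of approximation

## 1 Introduction

Incremental problems ask for a chain of solutions, each extending the one before it [1, 2]. Hartline and Sharp [3] gave a general model for packing problems whose constraints loosen over $k$ levels. When the objective is the sum of the $k$ values, they showed that it suffices to act once: solve the best single level, and keep that solution to the end. This earns a $1/\mathcal H_k$ fraction of the optimum. They also showed that no polytime algorithm does better for directed flow unless P = NP.

Their hardness proof depends on the fact that one path blocks an edge. In practice a capacity is often less rigid. Consider an operator who sets up permanent routes in a growing network. The operator would like the routes to be disjoint, but may accept two or three on a link if this buys enough throughput. Hartline and Sharp name the relaxation of the packing constraint as a possible extension of their model, and we study it in this form.

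A solution has *congestion* $c$ if it is feasible once all capacities are multiplied by $c$. We compare it with the best solution of congestion 1. Taking $c$ copies of the solution from [3] gives the factor $c/\mathcal H_k$, so congestion about $\ln k$ is enough to match the optimum. The question is how much better the extra capacity can be used.

**Our Results.** The return on congestion is quadratic, and we find its leading constant. Let
$$Q(c)=\lfloor (c+1)^2/4\rfloor=\max_{1\le j\le c} j(c+1-j).$$
Our main result is that, for every fixed $k$ and $c$, it is NP-hard to achieve a factor above $Q(c)/\mathcal H_k$ with congestion $c$. This holds for unit capacities in directed or undirected networks. It also holds for undirected node-disjoint paths; node-disjoint routing is the motivating application of [3]. We complement it with an algorithm for arbitrary integer capacities. Table 1 compares the bounds.

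Dividing a solution by $c$ gives a second reading, in which capacities are respected but flow comes in units of $1/c$. Unless P = NP, half-integral flow gives no improvement at all over $1/\mathcal H_k$, while flow in thirds improves it by a factor tending to $4/3$.

Section 2 gives definitions and the two known hardness results that we use. The algorithm is in Section 3 and the lower bound is in Section 4.

**Related Work and Extensions.** Incremental flow was introduced in [4], which treats several variants. The closest result to ours is Theorem 4 of [3], the directed case with $c=1$. We borrow its harmonic sequence of flow values and its layout of gadgets in parallel columns. We know of no earlier tight bound for the max sum objective with $c>1$.

Congestion is a standard relaxation in routing [5]. Strong lower bounds are known for disjoint paths with congestion in directed [6] and undirected [7] graphs. Those bounds concern a growing number of terminal pairs, whereas we have one pair and a fixed number of levels. The idea of forcing load onto edges that are already loaded appears in lower bounds for online assignment [8] and congestion minimization [9]. To obtain the constant $Q(c)$, we must also track how much flow each level sends. Our algorithm combines two familiar devices: rounding each commodity separately, and randomly shifting a geometric sequence of breakpoints, as in [2]. A different line of work lets the algorithm choose the order in which edges are built [10, 11].

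Our bounds leave a gap for fixed $k$ and $c\ge3$, and they do not determine the leading constant when $c=\Omega(\log k)$. Our networks are not planar, and the planar case would be interesting to settle.

**Table 1.** Approximation factors for $k$-level max sum flow with congestion $c$. \*: from [3], whose hardness result is for directed networks. \*\*: two copies of the solution from [3].

| Congestion | Achievable in polytime | NP-hard to exceed |
|---|---|---|
| 1 | $1/\mathcal H_k$ \* | $1/\mathcal H_k$ \* |
| 2 | $2/\mathcal H_k$ \*\* | $2/\mathcal H_k$ |
| 3 | $4(1-k^{-1/2})/\mathcal H_k$ | $4/\mathcal H_k$ |
| 4 | $6(1-k^{-1/2})/\mathcal H_k$ | $6/\mathcal H_k$ |
| $c$ | $Q(c)(1-k^{-1/\lceil c/2\rceil})/\mathcal H_k$ | $Q(c)/\mathcal H_k$ |

## 2 Preliminaries

### 2.1 Incremental Flow with Congestion

An instance is a directed or undirected graph with source $s$, sink $t$, and nonnegative integer capacity functions $u_1\le\dots\le u_k$. In a *unit-capacity* instance all capacities are 0 or 1, and an edge *appears* at the first level where its capacity is 1.

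A solution is a multiset of simple $s$-$t$ paths, each assigned a level in $\{1,\dots,k\}$. For a positive integer $c$, it has congestion $c$ if, for all $\ell$ and $e$, at most $c\,u_\ell(e)$ paths of level at most $\ell$ use $e$. On an undirected edge both directions count. We write $F_\ell$ for the number of paths of level at most $\ell$. The value of the solution is $\sum_\ell F_\ell$.

Let OPT be the largest value of a solution of congestion 1. A *$(\beta,c)$-approximation* returns a solution of congestion $c$ and value at least $\beta\cdot\mathrm{OPT}$. Here $\beta$ may exceed 1.

In the *node-disjoint* version, edges appear over time, and congestion $c$ means that each node other than $s$ and $t$ lies on at most $c$ paths. It reduces to the directed version by splitting nodes.

### 2.2 Two Gap Problems

Zuckerman [13], derandomizing Håstad [12], gives for every $\gamma>0$ a polytime reduction from 3-SAT to graphs with the following property. If the graph has $n$ nodes, its independence number is at least $n^{1-\gamma}$ for satisfiable formulas and at most $n^\gamma$ for unsatisfiable ones. We use a consequence.

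**Lemma 1.** *Fix an integer $M\ge2$ and $\delta>0$. From a 3-SAT formula $\phi$ one can compute in polytime a graph $\Gamma$ and a positive integer $\alpha$ with the following properties. If $\phi$ is satisfiable, then $\Gamma$ has an independent set of size $\alpha$. Otherwise, every set of at least $\delta\alpha$ nodes contains an $M$-clique.*

*Proof.* Take $\gamma=1/(M+1)$ and $\alpha=\lceil n^{1-\gamma}\rceil$. In the unsatisfiable case, the Ramsey bound $R(M,i+1)\le(i+1)^{M-1}$ gives an $M$-clique in every set of at least $(n^\gamma+1)^{M-1}$ nodes. This number is below $\delta\alpha$ once $n$ exceeds a constant. For smaller $n$, compute the independence number and output a fixed instance of the right kind. □

The second result is due to Dinur, Guruswami, Khot and Regev. We state its unweighted form, obtained by duplicating nodes as they describe.

**Lemma 2.** [14] *For every $\eta>0$ there is an integer $r$ such that the following holds for every fixed $\delta>0$. From $\phi$ one can compute in polytime a hypergraph $\Lambda$ with hyperedges of size at most $r$. If $\phi$ is satisfiable, then some set of at least $(1-\eta)|V(\Lambda)|$ nodes contains no hyperedge. Otherwise, every set of at least $\delta|V(\Lambda)|$ nodes contains a hyperedge.*

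## 3 The Approximation Algorithm

The algorithm adds flow at only $j$ levels. It spends $j-1$ units of congestion on rounding, and uses the rest to multiply the flow by $c+1-j$. We first bound the cost of waiting for one of the chosen levels.

For $R\subseteq\{1,\dots,k\}$, let $\mathrm{next}_R(h)$ be the least element of $R\cup\{k+1\}$ that is at least $h$.

**Lemma 3.** *Let $j\ge1$ be an integer and $L=\mathcal H_k/j$. There is a random set $R$ of at most $j$ levels such that, for every level $h$,*
$$\mathbb E[k+1-\mathrm{next}_R(h)]\ \ge\ \frac{1-e^{-L}}{L}\,(k+1-h).$$

*Proof.* Put $\mathcal H_0=0$. Define $\psi(z)=0$ for $z<0$, and $\psi(z)=i$ for $\mathcal H_{i-1}\le z<\mathcal H_i$. Let $\Psi(z)=\int_{-\infty}^z\psi$. Then $\Psi(\mathcal H_i)=i$, so $\psi\ge\Psi$, and hence $e^{-z}\Psi(z)$ is nondecreasing.

Choose $z_0$ uniformly in $[0,L)$ and let $R=\{k+1-\psi(z_0+iL):0\le i<j\}$. Fix $h$ and put $\theta=k+1-h$. The unique point $z$ of $z_0+L\mathbb Z$ in $[\mathcal H_\theta-L,\mathcal H_\theta)$ is uniform in that interval. If $z\ge0$, then $k+1-\psi(z)$ belongs to $R$ and is at least $h$. Thus $k+1-\mathrm{next}_R(h)\ge\psi(z)$ in every case. Finally,
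$$\mathbb E[\psi(z)]=\frac{\Psi(\mathcal H_\theta)-\Psi(\mathcal H_\theta-L)}{L}\ge\frac{1-e^{-L}}{L}\,\theta.\qquad\square$$

**Theorem 1.** *For integers $1\le j\le c$, max sum incremental flow with integer capacities has a deterministic polytime $(\beta,c)$-approximation with*
$$\beta=\frac{j(c+1-j)}{\mathcal H_k}\left(1-e^{-\mathcal H_k/j}\right)\ \ge\ \frac{j(c+1-j)}{\mathcal H_k+j}.$$
*In particular, $j=\lceil c/2\rceil$ gives $\beta\ge(1-k^{-1/\lceil c/2\rceil})\,Q(c)/\mathcal H_k$.*

*Proof.* By linear programming, find fractional $s$-$t$ flows $g_1,\dots,g_k$ of nonnegative values that maximize $\sum_h(k+1-h)|g_h|$ subject to $\sum_{h\le\ell}g_h(e)\le u_\ell(e)$ for all $\ell$ and $e$. The maximum is at least OPT.

Next find a set $R$ of at most $j$ levels maximizing $\sum_h(k+1-\mathrm{next}_R(h))|g_h|$. This is a dynamic program whose state is the last chosen level and the number of levels chosen. By Lemma 3, the maximum is at least $\frac{1-e^{-L}}L\mathrm{OPT}$.

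Let $\lambda=c+1-j$. For $i\in R$, let $\bar g_i$ be the sum of the $g_h$ with $\mathrm{next}_R(h)=i$. The integer capacities $\lceil\lambda\bar g_i(e)\rceil$ admit an integral flow of value at least $\lambda|\bar g_i|$. Decompose it into paths, discard cycles, and assign the paths level $i$. The resulting value is at least $\lambda\frac{1-e^{-L}}L\mathrm{OPT}=\beta\cdot\mathrm{OPT}$.

At level $\ell$, edge $e$ carries at most $\sum_{i\in R,\,i\le\ell}\lceil\lambda\bar g_i(e)\rceil$ paths. This is 0 if $u_\ell(e)=0$. Otherwise it is an integer less than $\lambda u_\ell(e)+j$, and so at most $\lambda u_\ell(e)+j-1\le c\,u_\ell(e)$. The two lower bounds on $\beta$ follow from $e^L\ge1+L$ and $\mathcal H_k\ge\ln k$. □

## 4 The Lower Bound

We prove a gap theorem for an arbitrary increasing sequence of flow values. In its second case, every solution is essentially dominated by a sum of $Q(c)$ solutions that each act only once.

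**Theorem 2.** *Fix positive integers $k,c,d_1,\dots,d_k$ and a rational $0<\epsilon\le1$, and let $a_m=d_1+\dots+d_m$. From a 3-SAT formula $\phi$ one can compute in polytime an undirected unit-capacity $k$-level instance and a positive integer $W$ such that:*

1. *If $\phi$ is satisfiable, some solution of congestion 1 has $F_m=a_mW$ for all $m$.*
2. *If $\phi$ is unsatisfiable, then for every solution of congestion $c$ there are nonnegative integers $y_1,\dots,y_k$ with $\sum_i y_i\le Q(c)$ and*
$$F_m\le W\Big(\sum_{i\le m}y_ia_i+2\epsilon a_m\Big)\quad\text{for all }m.$$

Before proving it, we derive the main result.

**Theorem 3.** *For all fixed $k$, $c$ and $\beta>Q(c)/\mathcal H_k$, it is NP-hard to $(\beta,c)$-approximate $k$-level max sum incremental flow. This holds for undirected unit-capacity networks, for directed unit-capacity networks, and for the undirected node-disjoint version.*

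*Proof.* Apply Theorem 2 with $a_m=k!/(k+1-m)$ and $2\epsilon<\beta-Q(c)/\mathcal H_k$. If $\phi$ is satisfiable, then $\mathrm{OPT}\ge k!\,\mathcal H_kW$. If not, every solution of congestion $c$ has value at most
$$W\sum_iy_ia_i(k+1-i)+2\epsilon\,k!\,\mathcal H_kW\ \le\ k!\,W\,(Q(c)+2\epsilon\mathcal H_k)\ <\ \beta\,k!\,\mathcal H_kW.$$
A $(\beta,c)$-approximation distinguishes the two cases.

For directed networks, replace each edge $e=vv'$ by arcs from $v$ and $v'$ to a new node $e'$, an arc from $e'$ to a new node $e''$, and arcs from $e''$ to $v$ and $v'$. All five appear when $e$ does.

For the node-disjoint version, take at each level the line graph of the edges present. Join a new source to the edges at $s$ and a new sink to the edges at $t$. Every original path gives a path in this graph. Conversely, the inner nodes of a source-sink path form an edge set that contains an $s$-$t$ path.

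Both transformations preserve the sequences $(F_m)$ attainable with each congestion. □

**Corollary 1.** *Let $c_0=\big\lceil2\sqrt{\lceil\mathcal H_k\rceil}\,\big\rceil-1$. A solution of value at least OPT can be found in polytime with congestion $c_0+1$. For every fixed $k$ and $1\le c<c_0$, finding one with congestion $c$ is NP-hard.*

*Proof.* The number $c_0$ is the least $c$ with $Q(c)\ge\mathcal H_k$, so Theorem 3 gives the hardness. Theorem 1 with $c=c_0+1$ and $j=\lceil c_0/2\rceil$ gives $\beta\ge(Q(c_0)+j)/(\mathcal H_k+j)\ge1$. □

The rest of this section proves Theorem 2. The aim is to make the rounding loss of Theorem 1 unavoidable. If a solution makes $j$ separate additions of flow, and any one of them has multiplicity $\lambda$, then some edge should carry $\lambda+j-1$ paths.

We fix constants in the following order:
$$\eta=\frac{\epsilon}{10ck},\qquad M=\lceil2^k/\eta\rceil,\qquad r\text{ from Lemma 2},\qquad\kappa=\max(M,r)^k,\qquad\delta=\eta/\kappa.$$
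Let $\Gamma$, $\alpha$ and $\Lambda$ be obtained from the same formula $\phi$ by Lemmas 1 and 2.

### 4.1 Testers

We first describe the basic gadget abstractly. It consists of *strands*, grouped into *bundles*. In the network, a bundle will be a set of parallel routes, one for each strand. Each strand will be a subpath of its *parent* strand, and so will inherit the parent's load.

A *base* is a triple $(X,B,\mathcal C)$. Here $X$ is a set of strands, $B\subseteq X$ is called a *block*, and $\mathcal C$ is a family of subsets of $X$ called *clauses*. The block and the clauses are nonempty and have size at most $\kappa$. A subset of $B$ is *large* if it has more than $\eta|B|$ elements.

For a satisfiable formula, a block will be mostly unoccupied and a clause will have at least one unoccupied strand. For an unsatisfiable formula, blocks collect load before the addition of multiplicity $\lambda$, and clauses collect it from then on.

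Let $w$ be a multiple of $\alpha$ with $w\ge2\kappa|V(\Lambda)|/\eta$. The *tester* of width $w$ on $(X,B,\mathcal C)$ has the following bundles of new strands.

- There is one *narrow* bundle. For each $b\in B$ and $v\in V(\Lambda)$, it has $\big\lceil w/((1-\eta)^2|B||V(\Lambda)|)\big\rceil$ strands with parent $b$ and label $v$. Since $\eta\le1/10$, its size is at most $w/(1-\eta)^2+\eta w/2\le(1+3\eta)w$.
- There is one *wide* bundle for each set $C$ that belongs to $\mathcal C$ or is a large subset of $B$. For each $b\in C$ and $v\in V(\Gamma)$, it has $w/\alpha$ strands with parent $b$ and label $v$.

A *clique over $b$* is a set of $M$ strands in one wide bundle, all with parent $b$, whose labels form an $M$-clique of $\Gamma$. A *hyperedge over $b$* is a set of strands in the narrow bundle, all with parent $b$, whose labels are distinct and form a hyperedge of $\Lambda$. The tester has its own blocks and clauses, namely all sets of the following forms.

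- A *new block* is a union of one clique over each $b\in B'$, where $B'\subseteq B$ and $|B'|\ge|B|/2$.
- A *new clause* is either a union of one clique over each $b\in C$, where $C\in\mathcal C$, or a union of one hyperedge over each $b\in B'$, where $B'\subseteq B$ is large.

**Lemma 4.** *Let $\phi$ be satisfiable. Suppose each strand of $X$ is marked busy or free, every clause of $\mathcal C$ has a free strand, and at most a fraction $\theta\le\eta$ of $B$ is busy. Then one can select $w$ strands with free parents in every bundle so that the following holds. Call a new strand busy if it is selected or has a busy parent, and free otherwise. Then every new clause has a free strand, and at most a fraction $2\theta+1/M$ of every new block is busy.*

*Proof.* Let $I$ be an independent set of size $\alpha$ in $\Gamma$. Let $J$ be a set of at least $(1-\eta)|V(\Lambda)|$ nodes containing no hyperedge. The narrow bundle has at least $w$ strands with a free parent and a label in $J$; select $w$ of them. For the wide bundle of $C$, choose a free $b\in C$. One exists also when $C$ is a large subset of $B$, because $\theta\le\eta$. Select the $w$ strands with parent $b$ and label in $I$.

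Over a free parent, a clique has at most one busy strand and a hyperedge has a free strand. Every new clause includes a clique or a hyperedge over a free parent, and so has a free strand. In a new block, at most $\theta|B|\le2\theta|B'|$ of the $|B'|$ cliques lie over busy parents. Each other clique has a busy fraction of at most $1/M$. □

For the other direction, suppose every strand $\sigma$ has an integer $\mathrm{load}(\sigma)$. A family of clauses is *$(q,\chi)$-robust* if, for every coloring of the strands with $\chi$ colors, it contains a monochromatic clause whose strands all have load at least $q$. Robustness is preserved by adding clauses or using fewer colors.

**Lemma 5.** *Let $\phi$ be unsatisfiable. Suppose every strand $\sigma$ of a tester has a number $\mathrm{own}(\sigma)\in\{0,\dots,c\}$ with*
$$\mathrm{load}(\sigma)\ge\mathrm{load}(\mathrm{parent}(\sigma))+\mathrm{own}(\sigma).\tag{1}$$
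*Suppose that these numbers sum to more than $(\lambda-1+\epsilon)w$ in every bundle, for an integer $\lambda\ge1$, and that all strands of $B$ have load at least $p$. Then:*

*(a) Some new block has all its loads at least $p+1$.*

*(b) If $\mathcal C$ is $(q,\chi+1)$-robust and $1\le\chi\le k$, the new clauses are $(q+1,\chi)$-robust.*

*(c) The new clauses are $(p+\lambda,k)$-robust.*

*Proof.* Call a clique *used* if all its strands have $\mathrm{own}\ge1$. We claim that, under any coloring with at most $k$ colors, every wide bundle contains a monochromatic used clique. Indeed, more than $\epsilon w/c$ strands of the bundle have $\mathrm{own}\ge1$. More than $\epsilon w/(c\kappa k)\ge\delta w$ of these share a parent and a color. Each label accounts for at most $w/\alpha$ of them, so they have at least $\delta\alpha$ labels. Lemma 1 gives the clique.

(a) By the claim, every large subset of $B$ has a member with a used clique over it. Hence the members of $B$ without one do not form a large set. At least $(1-\eta)|B|\ge|B|/2$ members therefore have one, and these cliques form a new block. Its loads are at least $p+1$ by (1).

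(b) Color the new strands with $\chi$ colors. Give each $b\in X$ the color of some monochromatic used clique over $b$, or an extra color if there is none. Some $C\in\mathcal C$ is then monochromatic and has all loads at least $q$. By the claim for the wide bundle of $C$, its color is not the extra one. The cliques chosen over the members of $C$ form a monochromatic new clause with all loads at least $q+1$.

(c) Let $n\le(1+3\eta)w$ be the size of the narrow bundle. Since $3\eta c\le\epsilon/2$, we have $(\lambda-1+\epsilon)w<cn\le(c+\epsilon/2)w$, and so $\lambda\le c$. Strands with $\mathrm{own}\le\lambda-1$ thus contribute at most $(\lambda-1+\epsilon/2)w$ to the sum. It follows that more than $\epsilon w/(2c)$ strands have $\mathrm{own}\ge\lambda$.

Given a coloring with $k$ colors, these strands include a monochromatic set $S$ with
$$|S|>\frac{\epsilon w}{2ck}=5\eta w>(\eta+\delta)n.$$
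Let $B'$ consist of those $b\in B$ whose children in $S$ have at least $\delta|V(\Lambda)|$ labels. If $B'$ were not large, we would have $|S|\le(\eta+\delta)n$. So $B'$ is large, and by Lemma 2 the set $S$ contains a hyperedge over each $b\in B'$. Their union is a monochromatic new clause with all loads at least $p+\lambda$. □

### 4.2 The Network

We cannot know in advance which testers and blocks a solution will load. The network therefore provides for every choice, using a tree of depth $k$.

**Columns and Stages.** We will choose widths $w_1,\dots,w_k$, each dividing the next. Put $W=w_k$. For each $h$ there are $N_h=d_hW/w_h$ *columns* of *age* $h$. Each is meant to carry $w_h$ paths of level $h$.

The tree alternates between *stages* and *sections*. Each has an *inventory* of strands, blocks and clauses. A stage $x$ also has a distinguished block $B_x$. Its inventory strands $X_x$ and inventory clauses $\mathcal C_x$ then form a base $(X_x,B_x,\mathcal C_x)$.

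The root is a stage of depth 1. Its inventory has one dummy strand $\rho$, and $\{\rho\}$ is its only block and its only clause.

Let $x$ be a stage of depth $m$, and let $x_1,\dots,x_m=x$ be the stages on the path from the root. For every tuple $(Z_1,\dots,Z_m)$ in which $Z_h$ is a column of age $h$, the stage has one child section, defined as follows.

- The section contains $m$ fresh testers. The $h$th has width $w_h$, is built on the base of $x_h$, and is assigned to column $Z_h$. This tester and its strands have *age* $h$ and *depth* $m$.
- The inventory of the section is that of $x$ together with the strands, new blocks and new clauses of these testers.
- If $m<k$, then for each block in this inventory the section has a child stage of depth $m+1$. That stage has the same inventory, with this block distinguished.

The set $X_{x_h}$ consists of $\rho$ and the strands of $X_x$ of depth less than $h$. Consequently, if $\sigma'$ has parent $\sigma\ne\rho$, then
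$$\mathrm{age}(\sigma)\le\mathrm{depth}(\sigma)<\mathrm{age}(\sigma'),\tag{2}$$
and the section containing $\sigma'$ is a descendant of the section containing $\sigma$. By induction, the blocks and clauses of a tester of age $h$ have size at most $\max(M,r)^h\le\kappa$, as a base requires.

**Widths.** Set $\xi_1=1$ and $w_0=\alpha$. For $m=1,\dots,k$, let $w_m$ be the least multiple of $w_{m-1}$ satisfying
$$w_m\ge\max\{2\kappa|V(\Lambda)|/\eta,\ 4ck\,\xi_m/\epsilon\},\tag{3}$$
and set
$$\xi_{m+1}=\xi_m+\sum_{h\le m}\big(2+(\xi_h+1)^\kappa\kappa|V(\Gamma)|\big)w_h.$$
A base with at most $\xi_h$ strands gives at most $(\xi_h+1)^\kappa$ wide bundles. Hence, by induction, $|X_x|\le\xi_m$ for every stage of depth $m$. As $k$ and $\kappa$ are constants, all these numbers are polynomial in $|\phi|$. The tree has constant depth and polynomial branching, so it can be built in polytime.

**Hubs and Connectors.** Order all bundles by a depth-first traversal of the tree, listing the bundles of a section's testers before those of its descendants. The bundles of any subtree form an interval of this order.

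A column whose bundles are $D_1,\dots,D_n$ in this order receives nodes $v_0=s,v_1,\dots,v_n=t$, called *hubs*. Its inner hubs belong to no other column. Every strand $\sigma\in D_i$ receives two nodes $\sigma^-$ and $\sigma^+$, called *ports*. We add the *connectors* $v_{i-1}\sigma^-$ and $\sigma^+v_i$, which appear at level $\mathrm{age}(\sigma)$.

**Wires.** The remaining edges are *links*, and they all appear at level 1. For each strand $\sigma\ne\rho$ they form a path $P(\sigma)$ from $\sigma^-$ to $\sigma^+$, called the *wire* of $\sigma$.

If $\sigma$ has no children, its wire is a single link. Otherwise, sort its children $\sigma_1,\dots,\sigma_n$ by age, then by column, then by bundle order. Add the links
$$\sigma^-\sigma_1^-,\quad\sigma_1^+\sigma_2^+,\quad\sigma_2^-\sigma_3^-,\quad\sigma_3^+\sigma_4^+,\quad\dots$$
and a last link from the remaining port of $\sigma_n$ to $\sigma^+$. Together with $P(\sigma_1),\dots,P(\sigma_n)$, these links form $P(\sigma)$.

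Thus a wire runs through the wires of its children in alternating directions. In particular, a link between two children in the same bundle joins ports attached to the same hub. Two wires are node-disjoint unless one strand is an ancestor of the other. This completes the network.

**Lemma 6.** *If $\phi$ is satisfiable, some solution of congestion 1 has $F_m=a_mW$ for all $m$.*

*Proof.* Mark $\rho$ free and apply Lemma 4 to all testers in order of depth. By induction, every clause has a free strand, and the blocks of a tester of age $h$ have busy fraction at most $(2^h-1)/M\le\eta$. So the hypotheses of Lemma 4 hold throughout.

A selected strand has a free parent, and hence has no selected proper ancestor. The wires of the selected strands are therefore disjoint. A column of age $h$ has $w_h$ selected strands in each bundle. Their wires and connectors form $w_h$ edge-disjoint $s$-$t$ paths, available at level $h$. In total, level $h$ receives $N_hw_h=d_hW$ paths. □

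### 4.3 Unsatisfiable Formulas

Fix a solution of congestion $c$. For $\sigma\ne\rho$, let $\mathrm{load}(\sigma)$ count the paths of level at most $\mathrm{depth}(\sigma)$ that contain all of $P(\sigma)$. Let $\mathrm{own}(\sigma)$ count those among them of level at least $\mathrm{age}(\sigma)$. Put $\mathrm{load}(\rho)=0$.

All these numbers are at most $c$. Inequality (1) holds because a child's wire is contained in its parent's, and by (2) the two terms on its right count paths of different levels. For a bundle $D$, write $\mathrm{own}(D)=\sum_{\sigma\in D}\mathrm{own}(\sigma)$.

Paths need not follow columns, since they can leave a column along a wire. The next lemma bounds the number that avoid a stage's testers in this way.

**Lemma 7.** *Let $x$ be a stage of depth $m$. For each column $Z$ of age at most $m$, let $D_Z$ be any bundle of $Z$ in a tester of a child section of $x$. Then*
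$$F_m\le\sum_Z\mathrm{own}(D_Z)+\epsilon a_mW.$$

*Proof.* In each such column $Z$, color the hubs before $D_Z$ red and those after it blue. Then $s$ is red and $t$ is blue. Give each port of these columns the color of its hub.

Fix $\ell\le m$, and call a strand and its ports *open* if the strand has age at most $\ell$. By (2), a wire that contains an open port has open ends. A *piece* is a subpath of a wire between two consecutive open ports. Its inner nodes have degree 2 at level $\ell$. Every path of level $\ell$ therefore consists of connectors and whole pieces. The ends of a connector have the same color, so the path contains a *crossing* piece, one whose ends differ in color.

For an open strand $\sigma$, deleting the edges of its open children's wires from $P(\sigma)$ leaves a set of pieces, which we say *belong* to $\sigma$. Every piece belongs to some open strand. There are three cases.

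*Case 1: $\sigma$ has depth at least $m$.* By (2) it has no open children, so its only piece is $P(\sigma)$. This piece is crossing only if $\sigma$ lies in some $D_Z$. In that event $\mathrm{age}(\sigma)\le\ell\le m=\mathrm{depth}(\sigma)$, so every level $\ell$ path containing it is counted in $\mathrm{own}(D_Z)$.

*Case 2: $\sigma$ has depth less than $m$ and $\sigma\notin X_x$.* The section containing $\sigma$ is neither an ancestor nor a descendant of $x$. Its subtree contains $\sigma$ and all children of $\sigma$. In the bundle order, this subtree lies before every $D_Z$ or after every $D_Z$. So the open ports of $\sigma$ and its children all have one color, and no piece of $\sigma$ is crossing.

*Case 3: $\sigma\in X_x$.* Here $\sigma$ lies in no $D_Z$, so it has no crossing piece unless it has open children. Its open children in a column $Z$ are consecutive on $P(\sigma)$. They form at most three runs: those before $D_Z$, those in $D_Z$, and those after $D_Z$. No link within a run is crossing; for the middle run this follows from the alternating directions. Counting the pieces between runs and at the two ends, $\sigma$ has at most four crossing pieces for each column in which it has open children.

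If a strand of $X_x$ has children of age $h\le m$, then it lies in $X_{x_h}$, where $x_h$ is the stage of depth $h$ on the path to $x$. Case 3 therefore gives at most $4\sum_{h\le m}N_h\xi_h$ crossing pieces. Each lies on at most $c$ paths. Summing over $\ell\le m$ and using (3), the number of paths not counted in Case 1 is at most
$$4ck\sum_{h\le m}N_h\xi_h\le\epsilon\sum_{h\le m}N_hw_h=\epsilon a_mW.\qquad\square$$

We now follow one branch of the tree. The number $\lambda_{h,m}$ below measures how heavily the columns of age $h$ are used by level $m$. We view it as a weight on the interval of levels $[h,m]$.

**Lemma 8.** *If $\phi$ is unsatisfiable, there are nonnegative integers $\lambda_{h,m}$, for $1\le h\le m\le k$, such that*
$$F_m\le W\Big(\sum_{h\le m}\lambda_{h,m}d_h+2\epsilon a_m\Big)\quad\text{for all }m,\tag{4}$$
*and every family of pairwise disjoint intervals has total weight at most $Q(c)$.*

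*Proof.* We choose stages $x_1,\dots,x_k$, starting at the root. Given $x_m$, define the *throughput* of a column of age at most $m$ as the least value of $\mathrm{own}(D)$ over its bundles $D$ in the testers of the child sections of $x_m$. For each $h\le m$, let $Z_h$ have the largest throughput among columns of age $h$. Let $\lambda_{h,m}$ be the least nonnegative integer for which this throughput is at most $(\lambda_{h,m}+\epsilon)w_h$. Lemma 7, applied to the minimizing bundles, gives (4).

Consider the inventory of the child section for $(Z_1,\dots,Z_m)$. Let $p_m$ be the largest $p$ such that one of its blocks has all loads at least $p$. Let $q_m$ be the largest $q$ such that its clauses are $(q,k+1-m)$-robust. Both are well defined and lie in $\{0,\dots,c\}$, because $\{\rho\}$ is a block and a clause, and all loads are at most $c$. If $m<k$, let $x_{m+1}$ be a child of this section whose distinguished block attains $p_m$.

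Put $p_0=q_0=0$. Both sequences are nondecreasing, since the inventories grow and the number of colors falls.

Suppose $\lambda_{h,m}\ge1$. Every bundle of the $h$th tester in the section chosen at depth $m$ has $\mathrm{own}(D)>(\lambda_{h,m}-1+\epsilon)w_h$. This tester is built on the base of $x_h$. The block of that base has all loads at least $p_{h-1}$, and its clauses are $(q_{h-1},k+2-h)$-robust. The three parts of Lemma 5 give
$$p_m\ge p_{h-1}+1,\qquad q_m\ge q_{h-1}+1,\qquad q_m\ge p_{h-1}+\lambda_{h,m}.\tag{5}$$

Now take disjoint intervals $[h_1,m_1],\dots,[h_j,m_j]$ of positive weight, in increasing order. Then $h_{i+1}-1\ge m_i$. The first inequality of (5) gives $p_{h_i-1}\ge i-1$. The third then gives $q_{m_i}\ge i-1+\lambda_{h_i,m_i}$. By the second, each later interval raises $q$ by at least one. Thus, for every $i$,
$$c\ \ge\ q_{m_j}\ \ge\ (i-1)+\lambda_{h_i,m_i}+(j-i).$$
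Each of the $j$ weights is at most $c+1-j$, so their sum is at most $Q(c)$. □

*Proof of Theorem 2.* Part 1 is Lemma 6. For part 2, take the weights of Lemma 8 and consider the linear program
$$\min\sum_iy_i\quad\text{subject to}\quad\sum_{i=h}^my_i\ge\lambda_{h,m}\ \ (1\le h\le m\le k),\qquad y\ge0.$$
Each row of its matrix has consecutive ones, so the matrix is totally unimodular. The program and its dual therefore have integral optimal solutions [15]. An integral dual solution is a family of pairwise disjoint intervals, and its value is their total weight. Hence there is an integral feasible $y$ with $\sum_iy_i\le Q(c)$. For this $y$,
$$\sum_{h\le m}\lambda_{h,m}d_h\le\sum_{h\le m}d_h\sum_{i=h}^my_i=\sum_{i\le m}y_ia_i.$$
Substituting in (4) completes the proof. □
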